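# Opial's Condition under Renorming of Nonseparable Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of van Dulst, every separable Banach space has an equivalent norm satisfying Opial's condition. We ask whether uniform convexity and smoothness can take the place of separability. They cannot: there is a uniformly convex, 2-uniformly smooth Banach lattice of density $\aleph_1$ on which no equivalent norm satisfies even the nonstrict Opial condition. For $L^p(\mu)$, with $\mu$ $\sigma$-finite, $1<p<\infty$, and $p\neq2$, we determine how nearly the condition can be achieved. If the density is less than $\aleph_\omega$, renorming gives the nonstrict Opial inequality up to any prescribed factor greater than one. If the density is at least $\aleph_\omega$, no equivalent norm gives a better factor than the usual norm, and that factor is greater than one. All results are proved in ZFC.

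## 1. Introduction and Preliminaries

All Banach spaces below are real, and $\rightharpoonup$ stands for weak convergence. The *density* of a space is the least cardinality of a dense subset. For $1<q\le2$, a space is *$q$-uniformly smooth* if its modulus of smoothness is at most a constant multiple of $\tau^q$.

A norm $N$ on $X$ satisfies *Opial's condition* [1] if

$$\limsup_{k\to\infty}N(x_k)<\limsup_{k\to\infty}N(x_k+x)\quad\text{whenever }x_k\rightharpoonup0,\ x\ne0. \tag{1}$$

Replacing $<$ by $\le$ gives the *nonstrict Opial condition*.

Ceng, Al-Mezel, and Ansari [2] studied systems of variational inequalities in uniformly convex and 2-uniformly smooth spaces, without assuming separability. Their explicit scheme [2, Theorem 21] uses (1), which they obtain from weak sequential continuity of the duality mapping. In [2, Remark 16] they note that $L^p$ usually fails (1), and recall that every *separable* space can be renormed to satisfy it, by a theorem of van Dulst [3]. This suggests the following question.

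*Can every uniformly convex and 2-uniformly smooth space, or at least every $L^p$-space, be renormed to satisfy Opial's condition? If not, how close can one come?*

Let $o(N)$ be the least $\lambda\ge1$ such that

$$\limsup_{k\to\infty}N(x_k)\le\lambda\limsup_{k\to\infty}N(x_k+x)\quad\text{whenever }x_k\rightharpoonup0,\ x\in X, \tag{2}$$

and put

$$O(X)=\inf\{o(N):N\text{ is an equivalent norm on }X\}.$$

The number $o(N)$ encodes the value at zero of the Opial modulus of Lin, Tan, and Xu [4]. It equals $1$ exactly when $N$ satisfies the nonstrict condition. It is at most $2$, by weak lower semicontinuity, and it does not increase on passing to a subspace.

For $1<p<\infty$, let $\alpha_p$ be the norm of $g\mapsto g-\int g$ on $L^p[0,1]$. Franchetti [5] computed this constant. It exceeds $1$ when $p\ne2$: choose $g$ with $\int g=0$ and $\int|g|^{p-1}\operatorname{sgn}g\ne0$, and observe that adding a suitable constant decreases $\|g\|_p$.

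This paper gives two answers. Theorem 8 exhibits a uniformly convex and 2-uniformly smooth space of density $\aleph_1$ on which $o(N)>1$ for every equivalent norm. By van Dulst's theorem, no smaller density is possible. Theorem 12 shows that, for $\sigma$-finite $\mu$ and $1<p<\infty$, $p\ne2$,

$$O(L^p(\mu))=\begin{cases}1,&\operatorname{dens}L^p(\mu)<\aleph_\omega,\\ \alpha_p,&\operatorname{dens}L^p(\mu)\ge\aleph_\omega.\end{cases} \tag{3}$$

Opial's condition implies weak normal structure [6], so obstructions to normal structure are a natural source of counterexamples; see Landes [7] for $c_0(\Gamma)$. This approach is unavailable for uniformly convex spaces, and we know of no earlier superreflexive counterexample. The closest earlier result is that of Enflo and Rosenthal [8]: for finite $\mu$ and $1<p<\infty$, $p\ne2$, a space $L^p(\mu)$ of density at least $\aleph_\omega$ does not embed in a space with an unconditional basis. The idea of combining product functions with the combinatorics of $\aleph_\omega$ goes back to them. The same cardinal appears in the complementation theorems of Argyros et al. [9].

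Write $[m]=\{1,\dots,m\}$ and $\mathbb D=\{-1,1\}$. Each power $\mathbb D^\Gamma$ carries the uniform product probability, and $\mathbb E_S$ is conditional expectation with respect to the coordinates in $S$. Thus $\mathbb E_S\mathbb E_{S'}=\mathbb E_{S\cap S'}$. We now collect the auxiliary results; the first three are standard.

**Lemma 1.** *Let $\theta\ge1$. Suppose that for each $x$ in a dense subset of $X$ there is a bounded finite-rank operator $U$ with $Ux=x$ and $N((I-U)z)\le\theta N(z)$ for all $z$. Then $o(N)\le\theta$.*

*Proof.* If $x_k\rightharpoonup0$, then $(I-U)(x_k+x)=x_k-Ux_k$ and $N(Ux_k)\to0$. This gives (2) on the dense subset, and hence for all $x$. □

**Lemma 2.** *Let $X$ be $q$-uniformly smooth. There is a constant $c$ with the following property. If $P_1',P_1,\dots,P_l',P_l$ are commuting projections of norm at most one, listed so that their ranges increase, then*

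$$\Big\|\sum_{a=1}^l(P_a-P_a')\Big\|\le c\,l^{1/q}. \tag{4}$$

*Proof.* By [10], there is $c_0$ such that $\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+c_0\|y\|^q$ for all $x,y$. Fix $z$ and take

$$x=\sum_{a<b}(P_a-P_a')z,\qquad y=(P_b-P_b')z.$$

Since $P_b'(x-y)=x$, we have $\|x-y\|\ge\|x\|$. Therefore $\|x+y\|^q\le\|x\|^q+c_02^q\|z\|^q$. Induction on $b$ gives (4). □

**Lemma 3** (Maharam's theorem, see [11]). *Let $\mu$ be $\sigma$-finite and $1<p<\infty$. Then $L^p(\mu)$ is isometric to an at most countable $\ell_p$-sum of one-dimensional spaces and spaces $L^p(\mathbb D^{\kappa_i})$ with $\kappa_i$ infinite. Consequently:*

(a) *if its density is at most an infinite cardinal $\kappa$, it embeds isometrically in $L^p(\mathbb D^\kappa)$;*

(b) *if its density is at least $\aleph_\omega$, it contains an isometric copy of $L^p(\mathbb D^{\omega_n})$ for every $n$.*

The next lemma is a form of Kuratowski's characterization of the alephs [12]. For its connection with the breadth of semilattices, see Ditor [13].

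**Lemma 4.** *Let $|\Gamma|\le\aleph_n$ and $d=n+2$. To every finite $A\subset\Gamma$ one can assign a finite set $A^+$, with $A\subset A^+\subset\Gamma$, so that for any finite $A_1,\dots,A_d\subset\Gamma$ there is $r\in[d]$ satisfying*

$$\bigcap_{j\ne r}A_j\subset A_r^+. \tag{5}$$

*Proof.* We first construct a map $h$ from the $(n+1)$-element subsets of $\Gamma$ to its finite subsets, such that every $(n+2)$-element set $s$ contains some $\gamma\in h(s\setminus\{\gamma\})$. Assume $\Gamma\subset\omega_n$. For $n=0$, let $h(\{k\})=\{j\in\Gamma:j<k\}$. For $n\ge1$, each set $\Gamma\cap\beta$ with $\beta<\omega_n$ has cardinality at most $\aleph_{n-1}$, so by induction it carries a corresponding map $h_\beta$. Put $h(t)=h_\beta(t\setminus\{\beta\})$, where $\beta=\max t$. The required property follows by applying that of $h_{\max s}$ to $s\setminus\{\max s\}$.

Let $A^+$ be the union of $A$ and the sets $h(t)$ with $t\subset A$, $|t|=n+1$. If (5) fails for every $r$, choose $\gamma_r\in\bigcap_{j\ne r}A_j\setminus A_r^+$. These $d$ points are distinct. For some $r$ we have $\gamma_r\in h(\{\gamma_j:j\ne r\})\subset A_r^+$, a contradiction. □

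A *selector* on $[m]$ assigns to each $d$-element set $L\subset[m]$ an element $\chi(L)\in L$. Let $\mathcal I_\chi$ be the ideal of $\mathbb R[x_1,\dots,x_m]$ generated by the polynomials

$$g_L=(1-x_{\chi(L)})\prod_{j\in L\setminus\{\chi(L)\}}x_j. \tag{6}$$

The *length* of a polynomial is the sum of the absolute values of its coefficients. Length is submultiplicative.

**Lemma 5.** *Given $d\ge2$ and $\theta>1$, there is $m\ge d$ such that, for every selector $\chi$ on $[m]$, the product $\prod_{i=1}^m(1-x_i)$ is congruent modulo $\mathcal I_\chi$ to a polynomial of length at most $\theta^m/2$.*

*Proof.* Choose $k\ge d$ with $(k+1)^{d-1}\le\theta^{k/2}$. Colour each $d$-element set $L$ by the position of $\chi(L)$ in its increasing enumeration. By Ramsey's theorem, $[m]$ splits into homogeneous $k$-element sets and a remainder of at most $R$ elements, where $R$ depends only on $d$ and $k$.

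Consider one homogeneous set, relabelled $[k]$, of colour $r$. For an interval $J$ of indices put $Q_J=\prod_{i\in J}(1-x_i)$. Telescoping gives

$$Q_J=1-\sum_{i\in J}x_iQ_{\{j\in J:j>i\}},\qquad Q_J=1-\sum_{i\in J}x_iQ_{\{j\in J:j<i\}}. \tag{7}$$

Expand $Q_{[k]}$ by $r-1$ rounds of the first identity, followed by $d-r$ rounds of the second. This produces a signed sum of at most $(k+1)^{d-1}$ terms. Each term is either a monomial or has the form

$$x_{i_1}\cdots x_{i_{r-1}}\,Q_J\,x_{i_{r+1}}\cdots x_{i_d},$$

where $J$ is nonempty and $i_1<\dots<i_{r-1}<J<i_{r+1}<\dots<i_d$. In the latter case, choose any $i_r\in J$. By homogeneity, the term is divisible by $g_{\{i_1,\dots,i_d\}}$. Thus $Q_{[k]}$ is congruent to a polynomial of length at most $\theta^{k/2}$.

Multiplying over the homogeneous sets and the remainder gives length at most $2^R\theta^{m/2}$. This is at most $\theta^m/2$ for large $m$. □

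Finally, define finite-dimensional lattices by

$$Y_0=\mathbb R,\qquad Y_{k+1}=\ell_2^2\big(\ell_4^2(Y_k)\big).$$

These spaces and the following construction are due to Qiu [14], who used them to give an elementary superreflexive lattice without the UMD property. We include an explicit dyadic version. The letter $e$ runs over the unit vector basis of $Y_k$.

**Lemma 6** (see [14]). *Put $a=97^{1/4}$ and $b=(1+\sqrt{82})^{1/2}$, so that $a<\sqrt{10}<b$. For each $k$ there are an integer $m\ge0$, a function $F=\sum_eF_e\,e:\mathbb D^m\to Y_k$, and integers $\nu(e)\in\{0,\dots,m\}$ such that $\widetilde F=\sum_e(\mathbb E_{[\nu(e)]}F_e)\,e$ satisfies*

$$\|F(t)\|=a^k,\qquad\|\widetilde F(t)\|=b^k,\qquad\forall t\in\mathbb D^m. \tag{8}$$

*Proof.* For $k=0$, take $m=0$ and $F=1$. Given $F$ at stage $k$, order the new variables as $(u,\sigma,v)\in\mathbb D^m\times\mathbb D\times\mathbb D^m$. Index the outer $\ell_2^2$-sum by $\epsilon=\pm1$, and let the $\epsilon$-component of the new function be

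$$\Big((1+\epsilon\sigma)F(u),\ \tfrac32(1+\epsilon\sigma)F(v)\Big)\in\ell_4^2(Y_k).$$

Assign the integer $\nu(e)$ to $e$ in the first copy of $Y_k$, and $m+1+\nu(e)$ to $e$ in the second. Taking the conditional expectations gives

$$\Big(\widetilde F(u),\ \tfrac32(1+\epsilon\sigma)\widetilde F(v)\Big).$$

The squared norms in (8) are therefore multiplied, respectively, by $\|(2,3)\|_4^2=a^2$ and $\|(1,3)\|_4^2+\|(1,0)\|_4^2=b^2$. □

## 2. Uncountable Products and Their Renorming Obstructions

In this section we turn (2) into a bound for products of the operators $I-\mathbb E_R$. Both negative results follow from this bound.

Let $G=\{0,\dots,n\}\times[m]$. We call $R\subset G$ *initial* if it meets every row $\{j\}\times[m]$ in an initial segment, possibly empty.

**Proposition 7.** *Let $Y$ be a Banach space and $1<p<\infty$. Let $N$ be a norm on $L^p(\mathbb D^{\omega_n};Y)$ with $\|\cdot\|\le N\le D\|\cdot\|$. For every $m$, all initial sets $R_1,\dots,R_l\subset G$, and every $f\in L^p(\mathbb D^G;Y)$,*

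$$\|(I-\mathbb E_{R_l})\cdots(I-\mathbb E_{R_1})f\|\le D\,o(N)^l\,\|f\|. \tag{9}$$

*Proof.* We may assume that no $R_s$ equals $G$, since otherwise the left side vanishes. Put $\lambda=o(N)$, $f_0=f$, and $f_s=(I-\mathbb E_{R_s})f_{s-1}$.

Fix disjoint sets $\Gamma_0,\dots,\Gamma_n\subset\omega_n$ with $|\Gamma_j|=\aleph_j$. A *placement* of a subset of $G$ is an injective map that sends its points in row $j$ into $\Gamma_j$. For a placement $\xi$ of $G$, the formula $g^\xi(t)=g(t\circ\xi)$ defines an isometric embedding of $L^p(\mathbb D^G;Y)$ into $L^p(\mathbb D^{\omega_n};Y)$. Fix $\varepsilon>0$, and call $\xi$ *$s$-bad* if

$$N(f_s^\xi)>\lambda N(f_{s-1}^\xi)+\varepsilon. \tag{10}$$

We first claim that, for each $s$ and each placement $\rho$ of $R_s$, there is a finite set $H(s,\rho)$ such that

$$\xi(G\setminus R_s)\cap H(s,\rho)\ne\emptyset\quad\text{for every }s\text{-bad extension }\xi\text{ of }\rho. \tag{11}$$

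Indeed, otherwise we can choose successively $s$-bad extensions $\xi_k$ of $\rho$ for which the sets $\xi_k(G\setminus R_s)$ are pairwise disjoint. We have

$$f_{s-1}^{\xi_k}=x+f_s^{\xi_k},$$

where $x=(\mathbb E_{R_s}f_{s-1})^{\xi_k}$ is independent of $k$. The Walsh expansion of $f_s$ is a finite sum of terms $w_Wy_W$, with $y_W\in Y$, $w_W(t)=\prod_{\gamma\in W}t_\gamma$, and $W\not\subset R_s$. For each such $W$, the Walsh functions $w_{\xi_k(W)}$ are distinct. They form a uniformly bounded orthonormal sequence, and so converge weakly to zero in $L^p$. Hence $f_s^{\xi_k}\rightharpoonup0$. Taking upper limits in (10) contradicts (2), which proves the claim.

Next, we construct a placement that is not $s$-bad for any $s$. Choose its values in the order

$$(n,1),\dots,(n,m),\ (n-1,1),\dots,(n-1,m),\ \dots,\ (0,1),\dots,(0,m).$$

When $(j,i)$ is reached, consider all pairs $(s,\rho)$ such that $(j,i)\notin R_s$ and $\rho$ is a placement of $R_s$ agreeing with the choices already made. Since $R_s$ is initial, all its points in rows $j,\dots,n$ have already been placed. Consequently, there are at most $\aleph_{j-1}$ such pairs when $j\ge1$, and finitely many when $j=0$. The union of the corresponding sets $H(s,\rho)$ has cardinality less than $\aleph_j$. Choose $\xi(j,i)\in\Gamma_j$ outside this union and different from all earlier values.

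For every $s$, the resulting set $\xi(G\setminus R_s)$ misses $H(s,\xi|_{R_s})$. By (11), $\xi$ is not $s$-bad. Therefore

$$\|f_l\|\le N(f_l^\xi)\le\lambda^lN(f^\xi)+\varepsilon\sum_{s=0}^{l-1}\lambda^s\le D\lambda^l\|f\|+\varepsilon\sum_{s=0}^{l-1}\lambda^s.$$

Letting $\varepsilon\to0$ proves (9). □

**Theorem 8.** *Let $Y=(\bigoplus_{k\ge1}Y_k)_{\ell_2}$ and $X=L^2(\mathbb D^{\omega_1};Y)$. Then $X$ is a uniformly convex and 2-uniformly smooth Banach lattice of density $\aleph_1$, and no equivalent norm on $X$ satisfies the nonstrict Opial condition.*

*Proof.* The density is $\aleph_1$ because $Y$ is separable. Since the norm is built from exponents $2$ and $4$, Minkowski's inequality shows that $X$ is 2-convex and 4-concave with constants one. The scalar inequality

$$\tfrac12\big((s+t)^4+(s-t)^4\big)\le(s^2+3t^2)^2$$

thus gives

$$\tfrac12\big(\|x+y\|^4+\|x-y\|^4\big)\le\big(\|x\|^2+3\|y\|^2\big)^2.$$

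Hence $X$ is 2-uniformly smooth. Similarly, $(s+t)^4+(s-t)^4\le4(s^2+t^2)^2$ gives $\|x+y\|^4+\|x-y\|^4\le16$ for unit vectors $x,y$. Hence $X$ is uniformly convex.

Suppose now that $\|\cdot\|\le N\le D\|\cdot\|$ and $o(N)=1$. Fix $k$, and take $m,F,\nu$ from Lemma 6. We apply Proposition 7 with $n=1$ and rows of length $m+1$. Name the variables in row $0$, in order, $\eta_m,\eta_{m-1},\dots,\eta_0$, and those in row $1$, in order, $t_1,\dots,t_{m+1}$. For $0\le s\le m$, let $R_s$ be the initial set corresponding to

$$\eta_m,\dots,\eta_s,\qquad t_1,\dots,t_s.$$

For a function $u$ of $t_1,\dots,t_m$, we have

$$\mathbb E_{R_s}(\eta_ju)=\begin{cases}\eta_j\,\mathbb E_{[s]}u,&s\le j,\\0,&s>j.\end{cases}$$

It follows that

$$\prod_{s=0}^m(I-\mathbb E_{R_s})(\eta_ju)=\eta_j\big(u-\mathbb E_{[j]}u\big). \tag{12}$$

Apply this product to $f=\sum_e\eta_{\nu(e)}F_e\,e$. Changing the signs of coordinates preserves the norm of $Y_k$. By (8) and (12), we have $\|f\|=a^k$, while the image of $f$ has norm $\|F-\widetilde F\|\ge b^k-a^k$. Thus (9) yields

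$$D\ge(b/a)^k-1.$$

Since $b>a$ and $k$ is arbitrary, this is impossible. □

**Theorem 9.** *Let $1<p<\infty$ and $n\ge0$. If $N$ is a norm on $L^p(\mathbb D^{\omega_n})$ with $\|\cdot\|_p\le N\le D\|\cdot\|_p$, then*

$$o(N)\ge\alpha_p\,D^{-1/(n+1)}. \tag{13}$$

*Proof.* Let $g$ be a nonzero function on $\mathbb D^m$, and let $f$ be the product of $n+1$ copies of $g$, one on each row of $G$. For $0\le j\le n$, let $R_j$ be $G$ with row $j$ removed. These sets are initial, and $\prod_j(I-\mathbb E_{R_j})f$ is the product of $n+1$ independent copies of $g-\int g$. Hence (9) gives

$$\Big\|g-\int g\Big\|_p^{n+1}\le D\,o(N)^{n+1}\|g\|_p^{n+1}.$$

The functions $g$, as $m$ varies, correspond to the dyadic step functions on $[0,1]$. Taking the supremum proves (13). □

*Remark 10.* Theorem 8 bears on earlier results in the following ways.

(a) The space $X$ does not embed isomorphically in any space with Opial's condition, although each of its separable subspaces can be renormed to satisfy that condition by [3].

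(b) No equivalent smooth norm on $X$ has a normalized duality mapping $J$ that is weakly sequentially continuous, even at the origin. Otherwise the inequality $N(x_k+x)^2\ge N(x_k)^2+2\langle x,Jx_k\rangle$ would give $o(N)=1$.

(c) The nonstrict Opial condition is a hypothesis in the renorming theorem of Kaczor et al. [15] for nonseparable reflexive spaces. It cannot always be arranged by a preliminary renorming.

## 3. Almost Opial Norms and Their Existence Criteria

In this section we show that, for the spaces considered above, the obstruction can be made arbitrarily small when the density is below $\aleph_\omega$. Inclusion (5) says that one of any $d$ sets is redundant in their intersection, after a slight enlargement. Lemma 5 converts exact redundancy into slow growth of products, and an averaging argument absorbs the enlargement.

**Theorem 11.** *Let $X$ be a $q$-uniformly smooth Banach space, where $1<q\le2$, and let $|\Gamma|<\aleph_\omega$. Suppose that $X$ has finite-rank operators $E_S$ of norm at most one, indexed by the finite subsets of $\Gamma$, such that*

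(i) *$E_SE_{S'}=E_{S\cap S'}$ for all $S,S'$;*

(ii) *$\bigcup_SE_SX$ is dense in $X$.*

*Then $O(X)=1$.*

*Proof.* Fix $\theta>1$ and $n$ with $|\Gamma|\le\aleph_n$. Put $d=n+2$, and choose $m$ by Lemma 5. Using Lemma 4, define $A^{(0)}=A$ and $A^{(\tau+1)}=(A^{(\tau)})^+$.

We first show that there is a constant $C$ such that

$$\Big\|\frac1K\sum_{\tau=1}^K\prod_{i=1}^m\big(I-E_{A_i^{(\tau)}}\big)\Big\|\le\frac{\theta^m}2+CK^{1/q-1} \tag{14}$$

for all $K\ge1$ and all finite $A_1,\dots,A_m\subset\Gamma$.

For each selector $\chi$ on $[m]$, fix an identity

$$\prod_{i=1}^m(1-x_i)=P_\chi+Z_\chi, \tag{15}$$

where $P_\chi$ has length at most $\theta^m/2$ and $Z_\chi\in\mathcal I_\chi$. Write $Z_\chi$ as a linear combination of polynomials $Mg_L$, with $M$ a monomial. Let $B$ be the sum, over all the finitely many selectors, of the absolute values of the coefficients in these combinations. It depends only on the identities just fixed.

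By Lemma 4, for each $\tau\ge1$ we can choose a selector $\chi_\tau$ satisfying

$$\bigcap_{j\in L\setminus\{\chi_\tau(L)\}}A_j^{(\tau-1)}\subset A_{\chi_\tau(L)}^{(\tau)}\quad\text{for every }d\text{-element }L\subset[m]. \tag{16}$$

Substitute $x_i=E_{A_i^{(\tau)}}$ in (15), with $\chi=\chi_\tau$. These operators are commuting contractions, so the term $P_{\chi_\tau}$ has norm at most $\theta^m/2$.

To estimate the remaining terms, fix $\chi$ and one polynomial $Mg_L$ in $Z_\chi$. Put $i=\chi(L)$, and let $J$ consist of $L\setminus\{i\}$ and the indices occurring in $M$. Set

$$S_\tau=\bigcap_{j\in J}A_j^{(\tau)},\qquad S_\tau'=S_\tau\cap A_i^{(\tau)}.$$

Under the substitution, $Mg_L$ becomes $E_{S_\tau}-E_{S_\tau'}$. The sets $S_\tau$ increase with $\tau$. Moreover, whenever $\chi_\tau=\chi$, (16) gives

$$S_{\tau-1}\subset S_\tau'\subset S_\tau.$$

Lemma 2 therefore applies and yields

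$$\Big\|\sum_{\tau\le K,\ \chi_\tau=\chi}\big(E_{S_\tau}-E_{S_\tau'}\big)\Big\|\le cK^{1/q}.$$

Summing over the selectors and their terms proves (14) with $C=cB$.

Next, choose $K$ and then $T$ so large that

$$CK^{1/q-1}\le\frac14,\qquad\frac{m2^mK}{T}\le\frac14. \tag{17}$$

For finite $S\subset\Gamma$ and $\tau\ge0$, define

$$U_S^\tau=\frac1T\sum_{t=1}^TE_{S^{(t+\tau)}},\qquad U_S=U_S^0.$$

These are finite-rank contractions, and $\|U_S^\tau-U_S\|\le2\tau/T$. Let $V_1,\dots,V_m$ be arbitrary finite subsets of $\Gamma$. Replacing one factor at a time gives

$$\Big\|\prod_{i=1}^m(I-U_{V_i})-\frac1K\sum_{\tau=1}^K\prod_{i=1}^m(I-U_{V_i}^\tau)\Big\|\le\frac{m2^mK}{T}.$$

The second operator on the left is the average, over $(t_1,\dots,t_m)\in[T]^m$, of the operators in (14) with $A_i=V_i^{(t_i)}$. From (14) and (17), we conclude that

$$\Big\|\prod_{i=1}^m(I-U_{V_i})\Big\|\le\frac{\theta^m}2+\frac12\le\theta^m. \tag{18}$$

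Finally, we use the renorming device of Rota and Strang [16]. Put

$$N(x)=\sup\theta^{-l}\big\|(I-U_{V_1})\cdots(I-U_{V_l})x\big\|, \tag{19}$$

where the supremum runs over all $l\ge0$ and all finite $V_1,\dots,V_l\subset\Gamma$. Grouping the factors in blocks of length $m$ and applying (18) shows that $\|x\|\le N(x)\le2^m\|x\|$. By (19),

$$N((I-U_S)x)\le\theta N(x),\qquad\forall x\in X.$$

Condition (i) shows that $U_S$ fixes $E_SX$ pointwise. Thus (ii) and Lemma 1 give $o(N)\le\theta$. Since $\theta>1$ was arbitrary, $O(X)=1$. □

**Theorem 12.** *Let $\mu$ be a $\sigma$-finite measure, and let $1<p<\infty$, $p\ne2$.*

(a) *If $\operatorname{dens}L^p(\mu)<\aleph_\omega$, then $O(L^p(\mu))=1$.*

(b) *If $\operatorname{dens}L^p(\mu)\ge\aleph_\omega$, then every equivalent norm $N$ satisfies*

$$o(N)\ge o(\|\cdot\|_p)=\alpha_p>1.$$

*In particular, in case* (b) *no equivalent norm satisfies Opial's condition.*

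*Proof.* (a) By Lemma 3(a), $L^p(\mu)$ embeds isometrically in $L^p(\mathbb D^{\omega_n})$ for some $n$. This space is $\min\{p,2\}$-uniformly smooth, and the operators $\mathbb E_S$, for finite $S$, satisfy the hypotheses of Theorem 11. Restricting the resulting norms proves (a).

(b) After scaling, $\|\cdot\|_p\le N\le D\|\cdot\|_p$ for some $D$. By Lemma 3(b), we may restrict $N$ to an isometric copy of $L^p(\mathbb D^{\omega_n})$ for each $n$. Theorem 9 gives $o(N)\ge\alpha_pD^{-1/(n+1)}$. Letting $n\to\infty$, we obtain $o(N)\ge\alpha_p$.

It remains to show that $o(\|\cdot\|_p)\le\alpha_p$. Every real random variable has the same distribution as a function on $[0,1]$. Hence $\|g-\int g\|_p\le\alpha_p\|g\|_p$ on every probability space. Applying this on each fibre shows that $\|I-\mathbb E_S\|\le\alpha_p$ on $L^p(\mathbb D^\kappa)$, for every $\kappa$ and every finite $S$. Lemmas 1 and 3(a) complete the proof. □

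*Remark 13.* Theorems 11 and 12 have the following consequences.

(a) The space in Theorem 8 satisfies $O(X)=1$, although the infimum is not attained. To apply Theorem 11, take $\Gamma$ to be the disjoint union of $\omega_1$ and $\mathbb N$. Let $E_S$ be $\mathbb E_{S\cap\omega_1}$ followed by the projection onto the summands $Y_k$ with $k\in S\cap\mathbb N$.

(b) Theorem 12(b) strengthens the nonembedding theorem of [8]. Indeed, a space with an unconditional basis, of any cardinality, has an equivalent norm in which all coordinate projections are contractive. Lemma 1 gives $o=1$ for this norm and for its restrictions to subspaces.

(c) On the reflexive space $\big(\bigoplus_{p=3}^\infty L^p(\mathbb D^{\omega_\omega})\big)_{\ell_2}$, every equivalent norm has the worst possible constant, $o(N)=2$. Indeed, testing with $1-2\cdot\mathbf 1_{[0,t]}$ gives $\alpha_p\ge2(1-t)t^{1/p}$ for $0<t<1$, so $\sup_p\alpha_p=2$.

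*Remark 14.* We have not determined whether the infimum in Theorem 12(a) is attained at uncountable densities, or whether the projections in Theorem 11 can be dispensed with. Also, renorming changes which mappings are nonexpansive or accretive. Our results therefore concern the range of the geometric hypotheses in [2]; they neither contradict nor extend the convergence theorems proved there.

## References

[1] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[2] L.-C. Ceng, S. A. Al-Mezel, and Q. H. Ansari, "Implicit and explicit iterative methods for systems of variational inequalities and zeros of accretive operators," *Abstract and Applied Analysis*, vol. 2013, Article ID 631382, 2013.

[3] D. van Dulst, "Equivalent norms and the fixed point property for nonexpansive mappings," *Journal of the London Mathematical Society*, vol. 25, pp. 139–144, 1982.

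[4] P.-K. Lin, K.-K. Tan, and H.-K. Xu, "Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings," *Nonlinear Analysis*, vol. 24, pp. 929–946, 1995.

[5] C. Franchetti, "The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant," *Bollettino dell'Unione Matematica Italiana B*, vol. 4, pp. 803–821, 1990.

[6] J.-P. Gossez and E. Lami Dozo, "Some geometric properties related to the fixed point theory for nonexpansive mappings," *Pacific Journal of Mathematics*, vol. 40, pp. 565–573, 1972.

[7] T. Landes, "Permanence properties of normal structure," *Pacific Journal of Mathematics*, vol. 110, pp. 125–143, 1984.

[8] P. Enflo and H. P. Rosenthal, "Some results concerning $L^p(\mu)$-spaces," *Journal of Functional Analysis*, vol. 14, pp. 325–348, 1973.

[9] S. A. Argyros, J. F. Castillo, A. S. Granero, M. Jiménez, and J. P. Moreno, "Complementation and embeddings of $c_0(I)$ in Banach spaces," *Proceedings of the London Mathematical Society*, vol. 85, pp. 742–768, 2002.

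[10] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[11] H. E. Lacey, *The Isometric Theory of Classical Banach Spaces*, Springer, Berlin, 1974.

[12] C. Kuratowski, "Sur une caractérisation des alephs," *Fundamenta Mathematicae*, vol. 38, pp. 14–17, 1951.

[13] S. Z. Ditor, "Cardinality questions concerning semilattices of finite breadth," *Discrete Mathematics*, vol. 48, pp. 47–59, 1984.

[14] Y. Qiu, "On the UMD constants for a class of iterated $L_p(L_q)$ spaces," *Journal of Functional Analysis*, vol. 263, pp. 2409–2429, 2012.

[15] W. Kaczor, T. Kuczumow, S. Reich, and M. Walczyk, "Renormings of nonseparable reflexive Banach spaces and diametrically complete sets with empty interior," *Taiwanese Journal of Mathematics*, vol. 25, pp. 743–755, 2021.

[16] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indagationes Mathematicae*, vol. 22, pp. 379–381, 1960.
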